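\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\GBP}{G_{\mathrm{BP}}}
\newcommand{\Gmax}{G_{\max}}
\newcommand{\one}{\mathbf{1}}

\title{The Limit of Belief Propagation on Ferromagnets\\ with Triangle Motifs Is NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a ferromagnetic Ising model with three-spin interactions, belief propagation started from the all-ones messages decreases to a limit. We ask whether this limit can be computed efficiently. With pairwise interactions, it maximizes the Bethe free energy and can be found by convex programming. With triangles, we prove that it is NP-hard to tell whether its average magnetization is above $1-\varepsilon$ or below $\varepsilon$. It is also NP-hard to tell whether it nearly maximizes the Bethe free energy or misses the maximum by a constant per spin. In the hard instances each spin lies in at most three triangles, the fields take two fixed values, and all triangles have the same coupling. The coupling is an integer with polynomially many digits, and every larger value also works.
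\end{abstract}

\section{Introduction}

Ising models with higher order interactions describe binary variables that influence each other in small groups, or motifs. In the simplest case the motifs are triangles, and a configuration $X\in\{\pm1\}^n$ has probability
\begin{equation}\label{eq:model}
\mathbb P(X)=\frac1Z\exp\Big(J\sum_{(i,j,k)}X_iX_jX_k+\sum_i h_iX_i\Big).
\end{equation}
The model is ferromagnetic when $J\ge0$ and all $h_i\ge0$.

Belief propagation (BP) \cite{pearl} estimates the marginals of such a model by iterating a map on local messages. Its fixed points correspond to stationary points of the Bethe free energy \cite{yedidia}. For a ferromagnet the map is monotone, so the iteration started from all ones converges to the greatest fixed point $\nu^*$. Monotonicity gives no rate of convergence, and there may be many stable fixed points. Can $\nu^*$ be approximated in polynomial time, by BP or by any other method?

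\medskip
\noindent\textbf{Related work and our contribution}

For pairwise ferromagnets, Koehler \cite{koehler} proves that $\nu^*$ maximizes the Bethe free energy. He bounds the number of iterations needed to approach the maximum, and gives a convex programming method for high accuracy. These results use the concavity of the pairwise update. Chen and Vasal \cite{chen} study the all-ones iteration for the model \eqref{eq:model}, using the BP equations for motifs of Yoon et al.~\cite{yoon}. Their theorem identifies the limit as the greatest fixed point, and does not address the cost of finding it. Three-spin ferromagnets are known to have first-order transitions and metastable states \cite{franz}.

Extremal fixed points of general monotone maps have been studied in complexity theory. Etessami et al.~\cite[Proposition 2.1]{tarski} observe that they are NP-hard to compute when the map is an arbitrary Boolean circuit: let the map step through all assignments of a formula and stop at a satisfying one. For polynomial systems with nonnegative coefficients, Etessami and Yannakakis \cite{ey} prove hardness for PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. Neither construction applies to BP, where every edge carries messages in both directions, so that each gate acts back on its own inputs. Watanabe \cite{watanabe} obtains families of pairwise BP fixed points with exponentially large genus by iterated doubling, but they consist of saddle points. We know of no earlier hardness result for the limit of all-ones BP on a ferromagnet.

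We show that this limit is NP-hard to approximate for triangles (Theorem~\ref{thm:main}). The constant $1/2$ estimates its average magnetization with error at most $1/2$, and no polynomial-time algorithm guarantees a smaller constant error unless $\mathrm P=\mathrm{NP}$. The result concerns low temperatures: $J$ is written in binary and is exponentially large. It also holds for the limit $J\to\infty$, where the input is just a hypergraph with some marked spins.

We keep the idea of a one-dimensional search from \cite{tarski}, but encode the search in a potential. The potential is a quartic polynomial with nonnegative mixed coefficients. It has an almost flat ridge, and the slope along the ridge changes sign exactly when a given formula is satisfiable. We then realize the potential by weakly coupled rings of spins. Descending from all ones, BP either stops on the ridge or passes it, and the outcome decides the state of almost all spins.

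\section{Ferromagnetic Ising Models with Triangle Motifs}\label{sec:model}

Consider the model \eqref{eq:model} with $n$ spins and $T$ triangles. Let $\partial i$ be the set of pairs that form a triangle with $i$, and let $q_i=|\partial i|$. Put $\theta=\tanh J$ and
\[
x\oplus y=\frac{x+y}{1+xy},\qquad x^\dagger=\frac{1-x}{1+x}\qquad(x,y\in[0,1]).
\]
The operation $\oplus$ is addition in the coordinate $\tanh^{-1}$. The BP update of \cite{chen,yoon} is
\begin{equation}\label{eq:bp}
\phi(\nu)_{i\to jk}=\tanh h_i\ \oplus\bigoplus_{\{l,m\}\in\partial i\setminus\{j,k\}}\theta\,\nu_{l\to im}\,\nu_{m\to il}.
\end{equation}
All messages in this paper lie in $[0,1]$. We call $\mu$ a \emph{post-fixpoint} if $\mu\le\phi(\mu)$. Since $\phi$ is continuous and monotone, the iterates $\phi^s(\one)$ decrease to a fixed point $\nu^*$. Every post-fixpoint satisfies $\mu\le\phi^s(\mu)\le\phi^s(\one)$. Hence $\nu^*$ is the greatest post-fixpoint, and it is nondecreasing in $J$.

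The \emph{beliefs} of $\nu^*$ are defined as follows. The belief $P_i$ has mean $M_i$, given by the right side of \eqref{eq:bp} with no triangle omitted, and
\[
P_{ijk}(x)\propto e^{Jx_ix_jx_k}(1+\nu^*_{i\to jk}x_i)(1+\nu^*_{j\to ik}x_j)(1+\nu^*_{k\to ij}x_k).
\]
They are locally consistent, meaning that $P_{ijk}$ has marginals $P_i,P_j,P_k$. The Bethe free energy of locally consistent beliefs is
\begin{equation}\label{eq:bethe}
G(P)=\sum_{(i,j,k)}\big(J\,\mathbb E_{P_{ijk}}[X_iX_jX_k]+H(P_{ijk})\big)+\sum_i\big(h_i\,\mathbb E_{P_i}[X_i]-(q_i-1)H(P_i)\big),
\end{equation}
where $H$ is entropy. We write $\GBP$ for its value at the beliefs of $\nu^*$, $\Gmax$ for its maximum, and $M^*=\frac1n\sum_iM_i$.

It is convenient to work with more general message-passing systems.

\begin{definition}
A \emph{network} is a loopless multigraph made of sum nodes, product nodes and leaves, with a message on each directed edge. Under the update $\Phi$, a sum node sends along each edge the $\oplus$ of the messages entering through its other edges. A product node sends their product, and a leaf sends a prescribed value. A post-fixpoint $\mu\le\Phi(\mu)$ is \emph{strict} if $0<\mu_e<\Phi(\mu)_e$ for every directed edge $e$.
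\end{definition}

A triangle model is a network: a spin is a sum node with a leaf $\tanh h_i$ (omitted if $h_i=0$), and a triangle is a product node with a leaf $\theta$. The limit $\nu^*$ extends to the greatest post-fixpoint of this network.

The map $x\mapsto x^\dagger$ is a decreasing involution with $(x\oplus y)^\dagger=x^\dagger y^\dagger$. The \emph{dual} of a network exchanges sum and product nodes and applies $\dagger$ to the leaf values, as in \cite{forney}. Its fixed points are the images under $\dagger$ of the original fixed points.

Our construction uses very small parameters. A \emph{sparse number} is a sum of terms $\pm2^e$, with the integers $e$ written in binary. The following standard fact lets us argue with ``sufficiently small'' parameters and still obtain a polynomial-time reduction.

\begin{lemma}\label{lem:small}
Let $\mathcal S(z)$ be a prenex formula over the reals with one free variable, integer coefficients and a bounded number of quantifier blocks. Let $L\ge2$ be its length, with coefficients in binary and exponents in unary. If $\mathcal S(z)$ holds for all sufficiently small $z>0$, then it holds for $0<z\le2^{-2^{L^c}}$. The constant $c$ depends only on the number of blocks.
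\end{lemma}

\begin{proof}
By quantifier elimination \cite[Theorem 14.16]{bpr}, $\mathcal S$ is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have at most $\beta=2^{L^{O(1)}}$ bits. By Cauchy's bound, their nonzero roots have modulus at least $2^{-\beta-1}$. So the truth value of $\mathcal S$ is constant on $(0,2^{-\beta-1})$.
\end{proof}

A sparse number is definable by a short existential formula, using repeated squaring. Parameters that were chosen earlier may therefore appear in $\mathcal S$. We use Lemma~\ref{lem:small} a bounded number of times, so all sizes remain polynomial.

\section{An Optimization Landscape That Encodes Satisfiability}

Fix a 3-CNF formula $\Psi$. In this section, ``compute'' means in time polynomial in the size of $\Psi$. We first encode $\Psi$ in a polynomial of one variable. Such encodings go back to Plaisted \cite{plaisted}, and Perrucci and Sabia \cite{perrucci} use them for real roots.

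A \emph{program} for a polynomial $F(t)$ is a list
\[
F_0=t,\qquad F_k=L_k^2\quad(1\le k\le r),\qquad F=L_{r+1},
\]
where $L_k$ is an affine function of $F_0,\dots,F_{k-1}$ with dyadic coefficients. Since $4uv=(u+v)^2-(u-v)^2$, any arithmetic circuit with dyadic constants can be converted to a program of polynomial size.

\begin{lemma}\label{lem:F}
One can compute a program for a polynomial $F$ such that $F'>0$ somewhere in $(\frac34,1)$ if $\Psi$ is satisfiable, and $F'<0$ on $[\frac12,1]$ otherwise.
\end{lemma}

\begin{proof}
Let $\Psi$ have $p$ variables and $q$ clauses. The $s$-th iterate $g$ of $z\mapsto4z(1-z)$ sends $\sin^2\alpha$ to $\sin^2(2^s\alpha)$. It therefore maps both $[0,\rho]$ and $[1-\rho,1]$ onto $[0,1]$, where $\rho=\sin^2(\pi/2^{s+1})$. Take the least $s$ with $(q+1)4^{1-s}\le\frac1{17}$, so that $(q+1)\rho\le\frac1{17}$.

Put $z_0=2t-1$ and $z_j=g(z_{j-1})$ for $1\le j\le p$. Give the two literals of variable $j$ the values $z_j$ and $1-z_j$, and define
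\[
Y(t)=\frac{17}{16}\,z_0\prod_{\text{clauses }C}\Big(1-\prod_{\text{literals }\lambda\in C}(1-\lambda)\Big),\qquad F=Y^{2^k}-t.
\]
On $[\frac12,1]$ we have $Y\ge0$ and $|Y'|\le3(3q+1)4^{sp}$.

Suppose $\Psi$ is unsatisfiable. Rounding the $z_j$ violates some clause, whose factor is at most $\frac78$. Thus $Y\le\frac{119}{128}$ on $[\frac12,1]$. We choose $k$ so that $2^k(\frac{119}{128})^{2^k-1}\cdot3(3q+1)4^{sp}<1$, which gives $F'<0$.

Suppose $\Psi$ is satisfiable. By taking preimages under $g$, we find $t_1\le1$ at which $z_0\ge1-\rho$ and each $z_j$ is within $\rho$ of its value in a satisfying assignment. Then $t_1>\frac34$ and $Y(t_1)\ge\frac{17}{16}(1-\rho)^{q+1}\ge1$. Also $Y(\frac34)\le\frac{17}{32}$. Hence $F(t_1)-F(\frac34)\ge1-\frac{17}{32}-\frac14>0$, and the mean value theorem applies.
\end{proof}

Next we place $F$ along a ridge of a ferromagnetic potential. The variables all stay close to a common value, and the computation is carried by their small deviations from it. Squares are extracted from second-order Taylor terms at a tiny scale, a device also used in \cite{ms}.

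\begin{lemma}\label{lem:U}
One can compute a polynomial of degree four with sparse coefficients,
\begin{equation}\label{eq:U}
U(t,x_1,\dots,x_d)=U_{\mathrm{mix}}(t,x)+bt-at^2+\sum_{i=1}^dU_i(x_i),
\end{equation}
where $a,b>0$ and $U_{\mathrm{mix}}$ has nonnegative coefficients, such that the following hold.
\begin{enumerate}
\item[(a)] If $\Psi$ is satisfiable, then all partial derivatives of $U$ are positive at some point of $(\frac34,1)\times(0,\infty)^d$.
\item[(b)] If $\Psi$ is unsatisfiable, there is $\omega>0$ such that at every point of $[\frac12,1]\times[0,\infty)^d$, either $\partial_tU<-\omega$, or $\partial_iU<-\omega$ for some $i$ with $x_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the program of Lemma~\ref{lem:F}. Let $d=2r+1$, and name the variables $x_\circ$ and $x_{k+},x_{k-}$ for $1\le k\le r$. For $\kappa>0$ put $\kappa_k=\kappa^{3^k}$ and
\[
\hat F_0=t,\qquad \hat F_k=\frac{x_{k+}^2+x_{k-}^2-2x_\circ^2}{2\kappa_k^2}.
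\]
Let $\hat L_k$ be $L_k$ with each $F_j$ replaced by $\hat F_j$, and let $\hat F=\hat L_{r+1}$. Define
\[
\ell_\circ=0,\qquad\ell_{k\pm}=\pm\kappa_k\hat L_k,\qquad y_i=x_i+\kappa x_i^2,\qquad R_i=y_i-(t-\tfrac14)-\ell_i .
\]
With the invertible matrix $K=(d+1)I-\one\one^\top$ and a second parameter $\eta>0$, set
\[
V=-\tfrac12R^\top KR=-\tfrac12\sum_iR_i^2-\tfrac12\sum_{i<j}(R_i-R_j)^2,\qquad U=V+\eta\hat F .
\]
We first take $\kappa$ small, and then take $\eta$ small with $\kappa$ fixed.

\emph{Signs of the coefficients.} Each $\ell_i$ is a linear combination of $1$, $t$ and the $x_j^2$. Its coefficients are $O(\kappa^3)$, because $3^k-2\cdot3^j\ge3$ for $1\le j<k$.

If the $\ell_i$ are dropped, the mixed part of $V$ is $t\sum_iy_i+\sum_{i<j}y_iy_j$. It contains every monomial $tx_i^e$ and $x_i^ex_j^f$ with $i\ne j$ and $e,f\in\{1,2\}$, each with coefficient at least $\kappa^2$. The coefficients of $t$ and $t^2$ are $d/4$ and $-d/2$. Restoring the $\ell_i$ creates no other mixed monomials, and changes each coefficient by $O(\kappa^3)$. Since $\hat F$ has no mixed terms, $U$ has the form \eqref{eq:U} for small $\kappa$ and $\eta$. Moreover, if $t\in[\frac12,1]$, $x\ge0$ and $x_i=0$, then
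\begin{equation}\label{eq:boundary}
\partial_iU(t,x)\ge\partial_iU(t,0)=t-\tfrac14+O(\kappa^3)>0 .
\end{equation}

\emph{The ridge.} We now use $(t,y)$ as coordinates, with $y\ge0$. Write $x_i^2=\psi(y_i)$, where
\[
\psi(y)=\Big(\frac{2y}{1+\sqrt{1+4\kappa y}}\Big)^2 .
\]
We have $\psi'(y_i)=2x_i/(1+2\kappa x_i)\in[0,1/\kappa]$. Hence the matrix $E=\partial\ell/\partial y$ is $O(\kappa^2)$ uniformly in $y\ge0$, and for fixed $\kappa$ the gradient of $\hat F$ is bounded. For small $\kappa$ we have, everywhere,
\[
\|E\|\le\tfrac12,\qquad\tau:=(I-E)^{-1}(\one+\partial_t\ell)\in[\tfrac12,2]^d .
\]
The operator $D=\partial_t+\tau\cdot\nabla_y$ satisfies $DR=0$. Therefore
\begin{equation}\label{eq:D}
DV=0,\qquad DU=\eta\,D\hat F .
\end{equation}

The equations $R=0$ are triangular. For $t\in[\frac12,1]$ they define a curve $y(t)$ by $y_\circ=t-\frac14$ and $y_{k\pm}=y_\circ\pm\kappa_k\hat L_k$. Along this curve, Taylor's formula gives
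\[
\hat F_k=\frac{\hat L_k^2}{2}\int_{-1}^1(1-|v|)\,\psi''(y_\circ+v\kappa_k\hat L_k)\,dv .
\]
As $\kappa\to0$, the function $\psi$ converges to $y^2$ on $[0,1]$ with all derivatives. By induction on $k$, the coordinates $y_{k\pm}$ lie in $(0,1)$ for small $\kappa$, and $\hat F_k\to F_k$ in $C^1[\frac12,1]$ along the curve. The tangent to the curve is $(1,\tau)$, so
\begin{equation}\label{eq:slope}
(D\hat F)(t,y(t))\to F'(t)\quad\text{uniformly on }[\tfrac12,1].
\end{equation}
Fix a small $\kappa$. From here on, $O(\cdot)$ refers to $\eta\to0$.

\emph{Proof of (a).} By \eqref{eq:slope}, there is $t\in(\frac34,1)$ with $c=(D\hat F)(t,y(t))>0$. At the point $(t,y(t)+\eta v)$ we have
\[
\nabla_yU=\eta\big(\nabla_y\hat F-(I-E)^\top K(I-E)v\big)+O(\eta^2),
\]
where $\nabla_y\hat F$ and $E$ are evaluated at $(t,y(t))$. Choose $v$ so that the bracket equals $\frac{c}{4d}\one$. Then $\nabla_yU>0$ for small $\eta$. By \eqref{eq:D},
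\[
\partial_tU=\eta D\hat F-\tau\cdot\nabla_yU\ge\eta c/2-O(\eta^2)>0 .
\]
The derivatives in $x_i$ and in $y_i$ have the same sign, so (a) follows.

\emph{Proof of (b).} Take $\omega=\eta^2$, and suppose that the conclusion fails at some point. By \eqref{eq:boundary} and $dy_i/dx_i\ge1$, every partial derivative of $U$ in the coordinates $(t,y)$ is at least $-\eta^2$ there. Hence every partial derivative of $V$ is at least $-O(\eta)$, uniformly in the point.

The identity $DV=0$ says that a combination of these derivatives with weights in $[\frac12,2]$ vanishes. So each of them is $O(\eta)$ in absolute value. From $\nabla_yV=-(I-E)^\top KR$ we get $R=O(\eta)$, and $\|E\|\le\frac12$ gives $\|y-y(t)\|\le2\|R\|=O(\eta)$. By \eqref{eq:slope}, it follows that $D\hat F\le-c'$ at this point, where $c'>0$ does not depend on $\eta$. But $\eta D\hat F=DU\ge-(1+2d)\eta^2$, a contradiction for small $\eta$.

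\emph{Choice of parameters.} Let $\mathcal S(\kappa,\eta)$ state that $U$ has the form \eqref{eq:U} and satisfies the conclusion of (a). This is a formula of polynomial length with a bounded number of quantifier blocks, and so is its analogue for (b). Apply Lemma~\ref{lem:small} to $\exists\eta_0>0\ \forall\eta\in(0,\eta_0)\ \mathcal S(\kappa,\eta)$ to choose $\kappa$, and then to $\mathcal S$ to choose $\eta$. Each time, take a power of two that meets the bounds for both formulas. This does not require knowing whether $\Psi$ is satisfiable.
\end{proof}

The negative coefficients of $U$ occur only in terms of one variable. We now obtain all of them from the function
\[
\bar m=\sqrt{1-m^2},
\]
which we apply to vectors coordinatewise. For polynomials $A,B$ and a real number $g$, consider the inequalities
\begin{equation}\label{eq:balance}
\bar m_i\,(\partial_iA)(m)\ \ge\ (1+g)\,m_i\,(\partial_iB)(\bar m)\qquad\text{for all }i.
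\end{equation}
For $g=0$ they say that the potential $A(m)+B(\bar m)$ has nonnegative gradient.

\begin{lemma}\label{lem:AB}
One can compute a power of two $\gamma\in(0,1)$ and polynomials $A,B$ in variables indexed by $0,1,\dots,d,o$ with the following properties. They have degree at most eight, positive sparse coefficients and no constant terms, and each variable occurs in both.
\begin{enumerate}
\item[(a)] If $\Psi$ is satisfiable, then \eqref{eq:balance} with $g=\gamma$ has a solution in $(0,1)^{d+2}$.
\item[(b)] If $\Psi$ is unsatisfiable, then every solution of \eqref{eq:balance} with $g=-\gamma$ in $[0,1)^{d+2}$ has $m_o=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta(p)=\frac p2+\frac{p^2}8+\frac{p^3}{16}+\frac{5p^4}{128}$ be the fourth Taylor polynomial of $1-\sqrt{1-p}$. For $\delta>0$ put $\gamma=\delta^8$. Substitute $t=m_0$ and $x_i=m_i^2/\delta^2$, and define
\begin{align*}
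A(m)&=U(t,x)-U(0,0)+at^2+\delta^{-9}\sum_{i=1}^d\Theta(m_i^2)+\delta\,m_0m_o^2,\\
B(\bar m)&=a\,\bar m_0^2+\delta^{-9}\sum_{i=1}^d\bar m_i+\tfrac58\delta\,\bar m_o^2 .
\end{align*}
The coefficients of $U_i(m_i^2/\delta^2)$ are $O(\delta^{-8})$, so $A$ has positive coefficients for small $\delta$. When $0<m_i<1$, the $i$-th inequality in \eqref{eq:balance} is equivalent to
\begin{align}
\partial_tU&\ge2gat-\delta m_o^2&&\text{for }i=0,\label{eq:c0}\\
\partial_iU&\ge\delta^{-7}\Big(\frac{1+g}{2\sqrt{1-p_i}}-\Theta'(p_i)\Big),\quad p_i=\delta^2x_i,&&\text{for }1\le i\le d,\label{eq:ci}\\
t&\ge\tfrac58(1+g)&&\text{for }i=o.\label{eq:co}
\end{align}

For (a), take the point of Lemma~\ref{lem:U}(a) and $m_o=\frac12$. The bracket in \eqref{eq:ci} is $O(\gamma+p_i^4)=O(\delta^8)$. So the right sides of \eqref{eq:c0} and \eqref{eq:ci} are $O(\delta)$, and all the inequalities hold for small $\delta$.

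For (b), suppose that $m_o>0$. Then \eqref{eq:co} gives $t\ge\frac12$, and \eqref{eq:c0} gives $\partial_tU\ge-2a\gamma-\delta$. On $[0,1)$ we have $\Theta'(p)\le1/(2\sqrt{1-p})$ and $\Theta'(p)\le2$. Hence \eqref{eq:ci} gives $\partial_iU\ge-2\gamma\delta^{-7}=-2\delta$ whenever $x_i>0$. For small $\delta$ this contradicts Lemma~\ref{lem:U}(b).

Lemma~\ref{lem:small} supplies a power of two $\delta$ that works in both cases.
\end{proof}

\section{Message Networks for the Landscape}

We realize \eqref{eq:balance} by a \emph{ring network}, with one ring for each variable. The appearance of $\sqrt{1-m^2}$ reflects the familiar correspondence between a cold Ising ring and a spin in a transverse field \cite{suzuki}.

Each ring is a cycle of nodes of degree three, called \emph{taps}, in an arbitrary order. Each tap is used by one monomial, as follows. Let $\sigma>0$ be a small scale.
\begin{itemize}
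\item For each monomial $c\,m^\alpha$ of $A$ there is a product node. It is joined to $\alpha_i$ taps on ring $i$ for every $i$, and these taps are sum nodes. It is also joined to a leaf whose value lies in $[(1-\frac\gamma8)\sigma c,(1+\frac\gamma8)\sigma c]$.
\item For each monomial $c\,\bar m^\alpha$ of $B$ there is a sum node. It is joined to $\alpha_i$ taps on ring $i$ for every $i$, and these taps are product nodes. It is also joined to a leaf with a value $v$ such that $v^\dagger\in[(1-\frac\gamma8)\sigma c,(1+\frac\gamma8)\sigma c]$.
\end{itemize}
We call such leaf values \emph{admissible}.

\begin{lemma}\label{lem:ring}
One can compute in polynomial time an integer $N_0$ such that the following hold for $0<\sigma\le2^{-N_0}$ and all admissible leaf values.
\begin{enumerate}
\item[(a)] If $\Psi$ is satisfiable, the ring network has a strict post-fixpoint.
\item[(b)] If $\Psi$ is unsatisfiable, every post-fixpoint whose ring messages are all less than $1$ vanishes on ring $o$.
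\end{enumerate}
\end{lemma}

\begin{proof}
Consider one ring. Suppose that its sum taps receive values $u_j$ from outside, and its product taps receive values $w_j^\dagger$. Put $u=\sum u_j$ and $w=\sum w_j$, and assume $u+w\le1$. Let $\Gamma(x)$ be the result of passing a message $x$ once around the ring, from any edge and in either direction. Put $m=x\oplus x$, so that
\[
m=\frac{2x}{1+x^2},\qquad\bar m=\frac{1-x^2}{1+x^2}=(x^2)^\dagger .
\]
We claim that $\Gamma(x)-x$ has the same sign as
\begin{equation}\label{eq:sign}
(1+O(u+w))\,u\bar m-(1+O(u+w))\,wm ,
\end{equation}
with absolute constants, uniformly in $x\in[0,1]$.

Represent $x$ by the ray through $(1,x)^\top$. The taps act by the matrices $I+u_j\mathsf X$ and $I+w_j\mathsf Z$, where $\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathsf Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. If $\Pi$ is their product, then $\Gamma(x)-x$ has the sign of $(-x,1)\Pi(1,x)^\top$. This linear function of $\Pi$ takes the values $0$, $1-x^2$ and $-2x$ at $I$, $\mathsf X$ and $\mathsf Z$.

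Expand $\Pi$ and use $\mathsf X^2=\mathsf Z^2=I$. Words in $\mathsf X$ alone contribute $(u+O(u^3))(1-x^2)$. Words in $\mathsf Z$ alone contribute $-2(w+O(w^3))x$. The other words contribute $O(uw)$. By considering $x\ge\frac12$ and $x<\frac12$ separately, we see that
\[
uw\le2(u+w)\big(u(1-x^2)+2wx\big).
\]
Dividing by $1+x^2$ proves the claim.

For (a), take $m$ from Lemma~\ref{lem:AB}(a), and define $x_i\in(0,1)$ by $x_i\oplus x_i=m_i$. Write $e_i$ for the $i$-th unit vector. Let the node of a monomial of $A$ or of $B$ send to each of its taps on ring $i$ the value
\begin{equation}\label{eq:assigned}
(1-\tfrac\gamma4)\sigma c\,m^{\alpha-e_i}\qquad\text{or}\qquad\big((1+\tfrac\gamma4)\sigma c\,\bar m^{\alpha-e_i}\big)^\dagger,
\end{equation}
respectively. Ring $i$ then has $u=(1-\frac\gamma4)\sigma\,\partial_iA(m)$ and $w=(1+\frac\gamma4)\sigma\,\partial_iB(\bar m)$. Since $(1+\gamma)(1-\frac\gamma4)>1+\frac\gamma4$, the claim gives $\Gamma(x_i)>x_i$ for small $\sigma$.

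In each direction, start with $x_i$ on one edge and pass it around the ring, lowering it very slightly at each step. This gives strict inequalities on the ring, with all messages equal to $x_i+O(\sigma)$. Set the remaining messages slightly below their updates. The updates of the messages in \eqref{eq:assigned} are then at least the same expressions with $\frac\gamma4$ replaced by $\frac\gamma8+O(\sigma)$. So these inequalities are strict as well.

For (b), let $x_i<1$ be the largest message on ring $i$, and put $m_i=x_i\oplus x_i$. A sum tap on this ring sends at most $m_i$ to its monomial, and a product tap sends at most $x_i^2=\bar m_i^\dagger$. The messages entering ring $i$ are therefore bounded above by values for which
\[
u=(1+\tfrac\gamma8)\sigma\,\partial_iA(m),\qquad w=(1-\tfrac\gamma8)\sigma\,\partial_iB(\bar m).
\]
Going around the ring from an edge that carries $x_i$, we get $x_i\le\Gamma(x_i)$ for these values. For small $\sigma$, uniformly in $m$, the claim now gives \eqref{eq:balance} with $g=-\gamma$. Hence $m_o=0$.

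Both conclusions are formulas in $\sigma$ of polynomial length with a bounded number of quantifier blocks. Lemma~\ref{lem:small} supplies $N_0$.
\end{proof}

The leaves of the ring network have values with exponentially many digits. We next generate them from fixed constants. Call a network \emph{basic} if all its leaves have value $\frac12$ or $\frac13$. Since $(\frac12)^\dagger=\frac13$, the dual of a basic network is basic. A \emph{source} is a basic network with one dangling edge. Its \emph{outputs} are the messages that it sends along this edge, over all incoming messages in $[0,1]$ and all fixed points.

\begin{lemma}\label{lem:source}
Given a sparse number $c>0$ and a power of two $\gamma'\in(0,1)$, one can compute in polynomial time an integer $N_1$ with the following property. For every integer $N\ge N_1$, given in binary, one can construct in polynomial time a source whose outputs all lie in $[(1-\gamma')c2^{-N},(1+\gamma')c2^{-N}]$.
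\end{lemma}

\begin{proof}
\emph{Repeated squaring.} Let $N\ge6$, and choose $s$ with $4\cdot2^s\le N+2<8\cdot2^s$. The binary digits of $N+2$ give integers $n_0\in\{2,3,4,5\}$ and $n_{k+1}=2n_k+b_k$, with $b_k\in\{2,3\}$ and $n_s=N$.

We build a chain with levels $0,\dots,s-1$ from left to right, each consisting of two sum nodes. Each node of level $0$ receives $2^{-n_0}$ from its own product of leaves $\frac12$. Each node of level $k+1$ has its own product node on its left, which is joined to both nodes of level $k$ and to $b_k$ leaves $\frac12$. The dangling edge is attached to level $s-1$ by one such product node, and counts as level $s$.

At a fixed point, let $x_k$ and $y_k$ be the largest messages entering level $k$ from the left and from the right. Thus $x_s$ is the output and $y_s$ is the incoming message. Ignoring the messages from the right gives $x_s\ge2^{-N}$. For an upper bound put $z_k=x_k+y_k$. Since $\oplus$ is at most ordinary addition,
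\[
x_{k+1}\le2^{-b_k}z_k^2,\qquad y_k\le\tfrac14z_k\min(1,2y_{k+1}).
\]
The second inequality gives $z_k\le\frac43x_k$, so $x_{k+1}\le x_k^2$ and $x_k\le4^{-2^k}$. In particular $z_k\le1$ and $y_k\le y_{k+1}$. Using the second inequality again, we get $z_k\le x_k/(1-y_s/2)$. By induction, $x_k\le2^{-n_k}(1-y_s/2)^{2-2^{k+1}}$. We conclude that
\begin{equation}\label{eq:chain}
x_s\le2^{-N/4}\qquad\text{and}\qquad2^{-N}\le x_s\le2^{-N}(1-y_s/2)^{-N}.
\end{equation}

\emph{Powers of two.} For $N\ge12$, join the chains for $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ at a product node with a new dangling edge. Each chain receives at most the output of the other, which is $O(2^{-N/8})$ by the first bound in \eqref{eq:chain}. By the second bound, all outputs of this source are $2^{-N}(1+O(N2^{-N/8}))$. Denote it by $[N]$.

\emph{Sparse numbers.} Adding or subtracting a power of two changes the number of runs in the binary expansion of a positive number by at most a constant. So we can list the runs of ones in $c$ in polynomial time, by adding its positive terms first. Cutting the runs into pieces whose lengths are powers of two writes $c$ as a sum of polynomially many terms
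\[
2^e(2^{2^k}-1)=2^e\prod_{0\le j<k}(1+2^{2^j}),
\]
with $k$ polynomially bounded. To represent $2^{-N}$ times such a term, take a large integer $N'$ and form
\[
[N-e-kN']\cdot\prod_{0\le j<k}\big([N']\oplus[N'-2^j]\big).
\]
Combine the terms by $\oplus$. This is a tree of sum and product nodes, so its output depends only on the outputs of the sources $[\,\cdot\,]$.

Given $Q$, choose $N'$ and then $N_1$ so that all exponents in brackets are at least $Q$ and $c2^{-N}\le2^{-Q}$. Each source has relative error $O(Q2^{-Q/8})$, and so does each replacement of $+$ by $\oplus$. There are polynomially many of these, so an integer $Q$ with polynomially many digits makes the total relative error less than $\gamma'$.
\end{proof}

The last gadget turns any positive signal into a large one. A \emph{wheel} is the triangle model with rim spins $s_1,\dots,s_6$, hubs $z_0,z_1$, and the six triangles $(s_k,s_{k+1},z_{k\bmod2})$, where $s_7=s_1$. Regard it as a network, with no fields except for a leaf of value $u$ at $s_1$.

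\begin{lemma}\label{lem:wheel}
\begin{enumerate}
\item[(a)] If $u>0$ and $\theta=1$, the wheel has strict post-fixpoints whose messages between spins and triangles are all arbitrarily close to $1$.
\item[(b)] If $u=0$ and $\theta<1$, these messages vanish in every post-fixpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\xi>0$ be small. In each direction around the rim, let the $k$-th spin after $s_1$ send $1-\xi-ku\xi/6$, for $0\le k\le5$. Set the other messages slightly below their updates. Each hub receives three messages $1-O(\xi)$, and so it sends messages $1-O(\xi^2)$. A rim message therefore loses $O(\xi^2)$ in a triangle, which is less than $u\xi/6$. This gives strict inequalities at $s_2,\dots,s_6$. The spin $s_1$ receives more than $1-(1+u)\xi$, so its update is at least $1-(1-u)(1+u)\xi>1-\xi$.

For (b), the largest message $x$ sent by a rim spin to a triangle satisfies $x\le\theta x$. So $x=0$, and the other messages vanish in turn.
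\end{proof}

\section{Hardness of the Limit of Belief Propagation}

We now assemble the gadgets into a triangle model. A hypergraph is \emph{linear} if any two triangles share at most one spin.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. From a 3-CNF formula $\Psi$ one can compute in polynomial time a linear hypergraph with $n$ spins, $T$ triangles and all $q_i\le3$, fields $h_i\in\{0,\frac12\log2\}$, and an integer $J_0$ in binary, such that the following hold for every real $J\ge J_0$.
\begin{enumerate}
\item[(a)] If $\Psi$ is satisfiable, then $M^*\ge1-\varepsilon$ and $|\GBP-JT|\le\varepsilon n$.
\item[(b)] If $\Psi$ is unsatisfiable, then $M^*\le\varepsilon$ and $|\GBP-JT-\frac29n\log2|\le\varepsilon n$.
\item[(c)] In both cases, $|\Gmax-JT-\frac29n\log2|\le\varepsilon n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Take the ring network with $\sigma=2^{-N}$. Here $N$ is large enough for Lemma~\ref{lem:ring}, and for Lemma~\ref{lem:source} applied to every coefficient of $A$ and $B$ with $\gamma'=\gamma/16$. Replace the leaves for $A$ by the corresponding sources, and the leaves for $B$ by the duals of the corresponding sources. Call the product node of the monomial $\delta m_0m_o^2$ the \emph{gate}, and join it to a new sum node $v_1$.

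Let $h_0=\frac12\log2$, so that $\tanh h_0=\frac13$. We convert this network into a triangle model in four steps.
\begin{enumerate}
\item Replace each leaf $\frac12$ by the tree that computes $\frac13\oplus\big(\frac13\cdot(\frac13\oplus\frac13)\big)=\frac12$.
\item Split each node of degree above three into a tree of nodes of the same kind and degree three.
\item Subdivide each edge by two or three nodes so that sum and product nodes alternate, counting leaves as sum nodes.
\item Give each product node of degree two a third neighbor, namely the spin $s_2$ of a new wheel with field $h_0$ at $s_1$. Call these wheels \emph{helpers}.
\end{enumerate}
Product nodes become triangles with coupling $J$, sum nodes become spins with no field, and leaves become spins with field $h_0$. Call the result the \emph{core}, and let $S$ be its total number of spins and triangles.

Let $W=CS$, where $C$ is a large integer depending only on $\varepsilon$. Take $W$ more wheels with no fields, and let $s^{(j)}$ be the spin $s_1$ of the $j$-th one. Take new spins $v_2,\dots,v_{W-1}$, put $v_W=s^{(W)}$, and add the \emph{links} $(v_j,s^{(j)},v_{j+1})$ as triangles for $1\le j<W$. These wheels and links form the \emph{amplifier}. It has $9W-1$ spins and $7W-1$ triangles. The whole hypergraph is linear and has all $q_i\le3$.

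\emph{Messages at large coupling.} Write $\nu^J$ for the BP limit at coupling $J$. As $J\to\infty$ it increases to a fixed point $\nu^\infty$ of the network with $\theta=1$. On a helper, the assignment of Lemma~\ref{lem:wheel}(a), extended by zero, is a post-fixpoint for large $J$. So every helper sends $1$ in $\nu^\infty$. It follows that $\nu^\infty$ induces a fixed point on each source and each dual source. By Lemma~\ref{lem:source}, their outputs in $\nu^\infty$, and in $\nu^J$ for large $J$, are admissible leaf values.

A directed edge of the ring network has become a directed path, and we read its message on the first edge of that path. Composing the updates along the paths and trees expresses these messages in terms of each other. The resulting rule is $\Phi$ with some factors inserted: the factors $\theta$, the messages from helpers, and, at the gate, the message from $v_1$. All these factors are at most $1$, and those of the first two kinds tend to $1$ as $J\to\infty$.

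\emph{The unsatisfiable case.} For large $J$, the messages read from $\nu^J$ form a post-fixpoint of the ring network with admissible leaves. They are less than $1$ because $J$ is finite. By Lemma~\ref{lem:ring}(b), they vanish on ring $o$. The gate therefore sends $0$ towards $v_1$, and the links pass $0$ to every wheel of the amplifier. By Lemma~\ref{lem:wheel}(b), the messages in these wheels vanish, and hence so do the messages returning along the links. Thus all messages entering amplifier spins are $0$. Since $\nu^J$ is nondecreasing in $J$, this holds for every finite $J$.

\emph{The satisfiable case.} Let $\mu$ be a strict post-fixpoint of the ring network for the leaf values given by $\nu^\infty$. Let $\pi>0$ be the product of the four messages entering the gate in $\mu$. On each wheel of the amplifier, take a strict post-fixpoint from Lemma~\ref{lem:wheel}(a) with $u=\pi2^{-W}$. Choose its messages so close to $1$ that each wheel sends more than $\frac12$ to its link, and that $\mu$ stays strict when the updates of the gate are multiplied by the product of these $W$ messages.

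Now compute the messages on the links, paths and trees from these values by the update at coupling $J$, using $\nu^J$ for what the sources and helpers send. These computations are acyclic. For large $J$ each wheel receives more than $u$, and all the strict inequalities persist by continuity. Extend the assignment by zero inside the sources and helpers. Its coordinatewise maximum with $\nu^J$ is a post-fixpoint of the whole model, so the assignment is at most $\nu^J$.

Consequently, as $J\to\infty$, the messages of $\nu^J$ in the wheels tend to $1$, and so do the messages along the links towards $v_1$. In particular, for all sufficiently small $1-\theta>0$ there is a post-fixpoint in which every amplifier spin receives a message of at least $1-1/W$. This is an existential formula in $1-\theta$ of polynomial length. Since $1-\theta\le2e^{-2J}$, Lemma~\ref{lem:small} gives an integer $J_0\ge W$, with polynomially many digits, such that $M_i\ge1-1/W$ on the amplifier for all $J\ge J_0$. We use this $J_0$ in both cases.

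Since $n=9W+O(S)$, the claims about $M^*$ follow when $C$ is large.

\emph{Bethe free energies.} At the beliefs of $\nu^J$, each triangle satisfies
\[
\mathbb E[X_iX_jX_k]=\theta\oplus(\nu^J_{i\to jk}\nu^J_{j\to ik}\nu^J_{k\to ij})\ge\theta .
\]
As $J\ge W$, the interaction terms of \eqref{eq:bethe} sum to $JT+O(1)$. The field terms and the entropy terms of the core sum to $O(S)$. Below, $o(\cdot)$ refers to $W\to\infty$ and is uniform in $\Psi$ and $J\ge J_0$.

In the satisfiable case each amplifier spin has entropy $o(1)$, and by subadditivity so does each amplifier triangle. Hence $\GBP=JT+O(S)+o(W)$.

In the unsatisfiable case the amplifier spins are uniform. The amplifier triangles have beliefs proportional to $e^{Jx_ix_jx_k}$, with entropy $2\log2+o(1)$. The sum of $q_i-1$ over the amplifier is $12W+O(1)$. Hence $\GBP$ equals
\begin{equation}\label{eq:value}
JT+(14-12)W\log2+O(S)+o(W).
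\end{equation}
Using beliefs of this form on the whole hypergraph shows that $\Gmax$ is at least \eqref{eq:value} in both cases.

For the upper bound we use Ruozzi's inequality $\Gmax\le\log Z$, which holds for all Ising models with nonnegative multi-spin couplings and fields \cite[Theorem 5.6, with $q=2$]{ruozzi}. No nonempty set of amplifier triangles covers every spin an even number of times. Indeed, the spins $v_1,v_2,\dots$ exclude the links in turn. In a wheel, the rim then forces all six triangles or none, and the hubs exclude all six. Expanding $e^{JX_iX_jX_k}=\cosh J\,(1+\theta X_iX_jX_k)$ on the amplifier, and bounding the core terms by their maxima, gives
\[
\log Z\le J(T-7W+1)+O(S)+n\log2+(7W-1)\log\cosh J=JT+2W\log2+O(S).
\]
Taking $C$ large completes the proof.
\end{proof}

\begin{corollary}
For ferromagnetic triangle models as in Theorem~\ref{thm:main}, with integer $J$ given in binary, each of the following is NP-hard for every sufficiently small fixed $\varepsilon>0$:
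\begin{enumerate}
\item approximating $M^*$, or $\lim_{J\to\infty}M^*$, within $\frac12-\varepsilon$;
\item approximating $\GBP/n$ within $\frac19\log2-\varepsilon$;
\item distinguishing $\Gmax-\GBP\le\varepsilon n$ from $\Gmax-\GBP\ge(\frac29\log2-\varepsilon)n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/3$ in place of $\varepsilon$. Each task separates case (a) from case (b).
\end{proof}

In particular, the global optimality announced in the abstract of \cite{chen} does not hold in general. The theorem stated there compares $\nu^*$ only with post-fixpoints whose messages exceed a threshold. A single wheel with field $\frac12\log2$ at $s_1$ already shows the difference. As $J\to\infty$, all its messages tend to $1$ and $\GBP=6J+\frac12\log2+o(1)$, whereas uniform spin beliefs give $\Gmax\ge6J+2\log2-o(1)$.

Our reduction needs an exponentially large coupling to keep the ridge flat. It does not exclude an algorithm whose running time is polynomial in $n$ and $J$, and we leave the case of bounded couplings open.

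\end{document}
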